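# Hellinger Distance and Fisher Information after Adaptive Linear Compression: Matching Bounds for Laws with a Normal Component

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of $n$ independent observations is compressed to $m$ linear measurements, each of which may be chosen after seeing the earlier ones. We determine, up to constant factors, the largest Hellinger distance that any such scheme can leave between two sampling laws. We assume that both laws dominate a fixed multiple of a normal law, that one has a bounded moment of order greater than two, and that $m\ge 2+2\log_2(n/m)$. The answer involves only truncated means, truncated second moments and the Hellinger distance between the tails. It is attained by block sums or by a bisection search for large observations. Under the same conditions we obtain the order of the largest Fisher information for every score function. We also exhibit, for each $\varepsilon\in(0,1/2)$, a smooth scale family with finite variance in which $n^{\varepsilon}$ adaptive measurements give an accuracy that requires order $n^{1-\varepsilon}$ non-adaptive ones. If the two densities are only bounded below on a common interval, the Hellinger formula holds up to logarithmic factors and a small additive error.

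**Keywords:** compressed data; adaptive sensing; Hellinger distance; Fisher information; representation formula; gross-error model

## 1. Introduction

Large or distributed data sets are often available only through weighted sums of their records. Such sums are cheap to store and to merge, and the analyst can frequently choose the weights. Two questions then arise: how to analyze the compressed data, and how much of the original sample any choice of weights could have kept.

Li, Vidyashankar, Diao and Ahmed [1] studied the first question. They compressed a location-scale sample by random projections and applied the minimum Hellinger distance method of Beran [2]. Their notion of efficiency refers to the compressed model. They asked what happens outside location-scale families, and how the sensing matrix acts on outliers. Following [3,4], they suggested that the first two moments are what one can expect to recover.

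This paper answers the second question, up to constants, for laws with a normal component and a moment of order greater than two. We allow every linear sensing scheme, including those that choose each row of the sensing matrix from the earlier measurements. The answer is simplest for Fisher information. If $h$ is the score of one observation and $m\ge 2+2\log_2(n/m)$, the largest information in $m$ measurements of $n$ observations is of order

$$
n\,\big(E[Xh(X)]\big)^2+m\sup_{1\le u\le n/m}u\,E\big[h^2(X);\,1+X^2\ge u\big].
$$

Thus the mean is seen with sample size $n$, and the center of the distribution with sample size $m$. The part beyond a distance $x$ can be seen, in full detail, with sample size of order $\min\{n,m(1+x^2)\}$. No scheme improves on these possibilities by more than a constant factor.

Most earlier work concerns given designs or Gaussian noise. Refs. [3,4] treat block sums, and [5] treats Fisher information after random compression of a Gaussian model. Ref. [6] shows that, for a broad class of non-adaptive designs, learning the law of $n$ independent regression coefficients takes $n^{1-o(1)}$ noisy measurements. The closest bound known to us that covers all sensing matrices is that of [7]. It compares a Gaussian vector with a spiked one under non-adaptive measurements, and we borrow its idea of treating coordinates of large leverage separately.

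For adaptive measurements, [8] shows that adaptation does not help in linear problems under Gaussian measures, and [9,10] give limits for sparse recovery in Gaussian noise. Those arguments do not apply directly here, because revealing the non-Gaussian part of the sample can give away information of order $n$. Our main technical contribution is a representation of the score that avoids this loss.

The schemes that attain our bound use known devices: adaptive search for a large coordinate [11,12] and a separate treatment of each magnitude [13]. Polynomial gains from adaptation are known in worst-case randomized approximation [14,15]. Our example shows such a gain for one parameter of a fixed, smooth, i.i.d. model.

Section 2 collects background. Section 3 states the main results and proves the upper bound. Section 4 gives the schemes, completes the proofs and derives a robust estimator. Section 5 contains the example. Section 6 treats laws without a normal component, and Section 7 concludes.

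## 2. Background on Hellinger Distance and Fisher Information

For probability measures $P,Q$, put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Their affinity is $1-H^2/2$. The total variation distance satisfies $H^2/2\le \mathrm{TV}\le H$. Passing to a statistic does not increase $H$, and $H^2$ is subadditive over independent components. For $b$ independent copies,

$$
H^2(P^{\otimes b},Q^{\otimes b})\ge\tfrac12\min\{1,\,bH^2(P,Q)\}.\tag{1}
$$

Let $X_1,\dots,X_n$ be i.i.d. with law $F$, and let $L^2_0(F)$ be the space of centered square-integrable functions. For $h\in L_0^2(F)$ and a possibly randomized statistic $W$, set

$$
I_W(h)=E\Big[\Big(E\Big[\sum_{j=1}^n h(X_j)\,\Big|\,W\Big]\Big)^2\Big].
$$

Then $\sqrt{I_W(h)}$ is a seminorm bounded by $\sqrt n\,\|h\|_2$. If a family is differentiable in quadratic mean at $F$ with score $h$, so is the family of laws of $W$, and $I_W(h)$ is its Fisher information; see [17]. Along a smooth path of laws $P_s$ with Fisher information $I_s$,

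$$
H(P_a,P_b)\le\frac12\int_a^b\sqrt{I_s}\,ds.\tag{2}
$$

We write $\Phi$ for the standard normal law and $\phi$ for its density.

## 3. Hellinger Distance for Compressed Data

### 3.1. Sensing Schemes

Let $X=(X_1,\dots,X_n)$ and $1\le m\le n$. A *scheme* draws a seed $\xi$ independent of $X$ and records

$$
Y_t=\langle r_t,X\rangle,\qquad t=1,\dots,m,
$$

where $r_t\in\mathbb R^n$ is a measurable function of $(\xi,Y_1,\dots,Y_{t-1})$. The scheme is *non-adaptive* if the rows $r_t$ depend on $\xi$ alone. The compressed data are $W=(\xi,Y)$, and $P_F$ denotes their law.

The projections of [1] are non-adaptive schemes, whatever the law of the sensing variables. Discarding part of the sensing matrix can only reduce the quantities below. Define

$$
\mathcal H^2_{m,n}(F,G)=\sup H^2(P_F,P_G),\qquad \mathcal I_{m,n}(h)=\sup I_W(h),
$$

where the suprema are over all schemes with $m$ measurements.

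### 3.2. Main Results

Put $J=n/m$ and $A_u=\{x:1+x^2\ge u\}$, so that $A_1=\mathbb R$. For a finite signed measure $\nu$ let

$$
\Delta_1(u)=\int_{A_u^c}x\,d\nu,\qquad \Delta_2(u)=\int_{A_u^c}x^2\,d\nu .
$$

For laws $F,G$, take $\nu=G-F$ and define

$$
T(u)=\int_{A_u}(\sqrt{dF}-\sqrt{dG})^2,\qquad
\Lambda(F,G)=\sup_{1\le u\le J}\big\{uT(u)+u\Delta_1^2(u)+\Delta_2^2(u)\big\}.
$$

**Assumptions**

**(A1)** $F\ge\kappa\Phi$ for some $\kappa\in(0,1]$.

**(A2)** $\int|x|^q\,dF\le M$ for some $q>2$ and $M\ge1$.

**(A3)** $m\ge 2+2\log_2(n/m)$.

**Theorem 1.** *Assume that $F$ and $G$ satisfy (A1), that $F$ satisfies (A2), and that (A3) holds. There are constants $c,C>0$, depending only on $(\kappa,q,M)$, such that*

$$
c\min\{1,m\Lambda(F,G)\}\le\mathcal H^2_{m,n}(F,G)\le C\min\{1,m\Lambda(F,G)\}.
$$

*The upper bound does not need (A3), and the lower bound does not need (A1).*

**Theorem 2.** *Assume (A1)–(A3). For every $h\in L^2_0(F)$,*

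$$
\mathcal I_{m,n}(h)\asymp n\Big(\int xh\,dF\Big)^2+m\sup_{1\le u\le n/m}u\int_{A_u}h^2\,dF,
$$

*with constants depending only on $(\kappa,q,M)$.*

**Corollary 1.** *Assume that $F$ satisfies (A1) and has finite variance $\sigma^2$. If $1\le m=o(n)$, then for every $h\in L_0^2(F)$,*

$$
\lim_{n\to\infty}\frac{\mathcal I_{m,n}(h)}{n}=\frac{1}{\sigma^2}\Big(\int xh\,dF\Big)^2 .
$$

*In particular, full efficiency relative to the original sample is possible only if $h$ is affine.*

We comment on the assumptions before turning to the proofs. Condition (A1) is the gross-error model $F=\kappa\Phi+(1-\kappa)Q$, with arbitrary $Q$ and any contamination fraction below one. After a common affine change of units, it holds on compact parameter sets of the normal, logistic, Laplace, Student and finite normal mixture families.

Some condition of this kind is necessary. For finitely supported laws, one measurement with generic weights determines the whole sample. Theorem 1 places no moment condition on $G$.

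For a regular location family the limit in Corollary 1 is $1/\sigma^2$. The best efficiency from $o(n)$ measurements is therefore $1/2$ for Laplace data and $9/\pi^2$ for logistic data.

We will use two elementary inequalities. Put

$$
V=\sup_{1\le u\le J}u\,|\nu|(A_u).
$$

Splitting $A_u^c$ into the shells $A_{2^k}\setminus A_{2^{k+1}}$ gives

$$
|\nu|(A_u)+u^{-3/2}\int_{A_u^c}|x|^3\,d|\nu|\le \frac{CV}{u},\qquad 1\le u\le J.\tag{3}
$$

If $\nu=G-F$, the Cauchy–Schwarz inequality gives $|\nu|(A_u)\le 2\sqrt{T(u)F(A_u)}+T(u)$. Under (A2) we have $uF(A_u)\le1+M$, so

$$
V\le2\sqrt{(1+M)\Lambda_0}+\Lambda_0,\qquad\text{where }\Lambda_0=\sup_{1\le u\le J}uT(u).\tag{4}
$$

### 3.3. Representation Formula

All our upper bounds follow from the next proposition, which needs no moments.

**Proposition 1.** *Assume (A1). Let $h\in L^2_0(F)$ and $d\nu=h\,dF$, and put*

$$
\Gamma=V^2+\sup_{1\le u\le J}\Big\{u\int_{A_u}h^2\,dF+u\Delta_1^2(u)+\Delta_2^2(u)\Big\}.
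$$

*Then $\mathcal I_{m,n}(h)\le C\kappa^{-2}m\,\Gamma$, where $C$ is an absolute constant.*

The idea is to treat a change in the probability of a value $x$ at coordinate $j$ in one of two ways. If the scheme weights that coordinate heavily enough to see $x$, we use the ordinary score. Otherwise we transfer the change to the normal component, where posterior correlations are explicit.

We divide the proof into four lemmas. By conditioning on the seed, we may assume that the scheme is deterministic.

**Labels.** Put $\kappa_0=\kappa/4$ and $F_0=F-2\kappa_0\Phi$, so that $F_0\ge F/2$. Draw independent labels $\omega_j\in\{\mathsf c,\mathsf r\}\cup\mathbb R$. Each of the symbols $\mathsf c,\mathsf r$ has probability $\kappa_0$, and the remaining mass is distributed as $F_0$.

If $\omega_j$ is real, set $X_j=\omega_j$. Otherwise let $X_j$ be an independent standard normal variable. Then the $X_j$ are i.i.d. with law $F$. The scheme does not see the labels.

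Let $\mathcal C$ and $\mathcal R$ be the sets of coordinates labeled $\mathsf c$ and $\mathsf r$. We write $E^{j,a}$ and $P^{j,a}$ for expectation and probability when $\omega_j$ is set to $a$ and the other labels remain random.

**Gaussian conditioning.** Let $R_t$ be the matrix with rows $r_1,\dots,r_t$. Restrict it to the columns in $\mathcal C\cup\mathcal R$, and let $\Pi(t)$ be the orthogonal projection onto the row space of this restriction.

By induction on $t$, the conditional law of $X_{\mathcal C\cup\mathcal R}$ given $(\omega,Y_1,\dots,Y_t)$ is normal. Its mean is $\mu(t)=\Pi(t)X_{\mathcal C\cup\mathcal R}$ and its covariance is $I-\Pi(t)$. Write $p_j(t)=\Pi_{jj}(t)$. Given $\omega$, the process $\mu_j(t)$ is a martingale with conditionally normal increments of variance $p_j(t)-p_j(t-1)$.

For $j\in\mathcal C$ with $p_j(t)<1$, the conditional density of $X_j$ divided by $\phi$ is

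$$
L_j(x;t)=\frac{1}{\sqrt{1-p}}\exp\Big\{\frac{-px^2+2x\mu-\mu^2}{2(1-p)}\Big\},\qquad p=p_j(t),\quad\mu=\mu_j(t).\tag{5}
$$

Similarly, $L_{ij}(x,x';t)$ denotes the conditional density of $(X_i,X_j)$ divided by $\phi(x)\phi(x')$, when it exists. We omit $t$ when $t=m$.

**Levels.** Let $\gamma_j(t)$ be the $j$th diagonal entry of the projection onto the row space of $R_t$ restricted to the columns in $\mathcal R\cup\{j\}$. This leverage has the following properties.

- It is nondecreasing in $t$, and it is a function of $\mathcal R\setminus\{j\}$ and $Y_1,\dots,Y_{t-1}$.
- For $j\in\mathcal C$ we have $p_j(t)\le\gamma_j(t)$, because adding columns cannot increase a leverage.
- For $j\notin\mathcal R$, we have $\gamma_j(t)<1$ exactly when column $j$ of $R_t$ lies in the span of the columns in $\mathcal R$.

Put $K=\lfloor\log_2J\rfloor$ and $D_k=A_{2^k}^c$, so that $D_0=\varnothing$. The *level* $k_j$ is the largest $k\in\{1,\dots,K\}$ with $\gamma_j\le2^{-k-2}$, and $k_j=0$ if there is no such $k$. The levels depend on the labels only through $\mathcal R$ once $Y$ is given. This is the reason for using two normal labels.

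**Lemma 1.** *Fix $\omega$ with $\omega_j=\mathsf c$, and change $\omega_j$ to a real number $x$. On $\{\gamma_j(t)<1\}$, the new law of $(Y_1,\dots,Y_t)$ has density $L_j(x;t)$ with respect to the old one. If two labels $\omega_i=\omega_j=\mathsf c$ are changed to $x,x'$, the same holds on $\{\gamma_i(t)<1,\gamma_j(t)<1\}$ with density $L_{ij}(x,x';t)$.*

**Proof.** Suppose first that $R_t$ is a fixed matrix whose $j$th column lies in the span of the columns in $\mathcal R$. The two laws of $R_tX$ are then nondegenerate normal laws on the same affine subspace. By Bayes' formula, the ratio of their continuous densities is $L_j(x;t)$.

The same is true for the first $s$ rows, for each $s\le t$. Hence the two conditional laws of $Y_s$ given the past are equivalent, with density ratio $L_j(x;s)/L_j(x;s-1)$.

In an adaptive scheme, the conditional law of $Y_s$ given a history equals that for the fixed matrix which this history produces. Multiplying the ratios proves the first claim. The proof for two coordinates is identical. □

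Define

$$
\Xi_j=\frac{d\nu}{dF_0}(\omega_j)\,\mathbf 1\{\omega_j\in\mathbb R\setminus D_{k_j}\}
+\frac{\mathbf 1\{\omega_j=\mathsf c\}}{\kappa_0}\int_{D_{k_j}}L_j(x)\,\nu(dx).
$$

Let $He_l$ be the monic Hermite polynomials. For $j\in\mathcal C$ with $k_j\ge1$, put $\lambda_j=p_j/(1-p_j)$ and

$$
b_{jl}=\int_{D_{k_j}}L_j(x)\,He_l\Big(\frac{x-\mu_j}{\sqrt{1-p_j}}\Big)\nu(dx),\qquad
Q_j=b_{j0}^2+2\sum_{l\ge1}\frac{\lambda_j^{\,l-1}}{l!}\,b_{jl}^2 .
$$

For all other $j$, set $b_{jl}=Q_j=0$. Lemmas 3 and 4, which do not use Lemma 2, show that $Q_j$ is integrable. Hence $\Xi_j$ is square integrable.

**Lemma 2 (Representation formula).** *We have $E[h(X_j)\mid Y]=E[\Xi_j\mid Y]$ for every $j$, and*

$$
I_W(h)\le2\sum_j\int h^2(x)\,P^{j,x}(x\notin D_{k_j})\,F(dx)+\frac1{\kappa_0}\sum_jE^{j,\mathsf c}Q_j .\tag{6}
$$

**Proof.** Write $\chi_j(x)=\mathbf 1\{x\notin D_{k_j}\}$ and $\bar\chi_j=1-\chi_j$. For bounded $\psi(Y)$, Lemma 1 gives

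$$
E[\Xi_j\psi]=\int E^{j,x}\big[(\chi_j(x)+\bar\chi_j(x))\psi\big]\,\nu(dx)=E[h(X_j)\psi].
$$

This is the first claim. By Jensen's inequality, $I_W(h)\le E(\sum_j\Xi_j)^2$. Since $F_0\ge F/2$,

$$
E\Xi_j^2\le2\int h^2(x)\,P^{j,x}(x\notin D_{k_j})\,F(dx)+\kappa_0^{-1}E^{j,\mathsf c}b_{j0}^2.\tag{7}
$$

Now fix $i\ne j$, and write $E_{a,a'}$ for expectation when $(\omega_i,\omega_j)=(a,a')$. The product $\Xi_i\Xi_j$ vanishes unless both indices lie outside $\mathcal R$. In each of the four remaining cases, $k_i$ and $k_j$ are the same functions of $Y$ and the other labels. When exactly one of the two labels is $\mathsf c$, we apply Lemma 1 to it. This gives

$$
E[\Xi_i\Xi_j]=\iint E_{x,x'}\big[1-\bar\chi_i(x)\bar\chi_j(x')\big]\,\nu(dx)\nu(dx')+E_{\mathsf c,\mathsf c}[b_{i0}b_{j0}].
$$

Since $\nu(\mathbb R)=0$, the constant $1$ contributes nothing. The second part of Lemma 1 then yields

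$$
E[\Xi_i\Xi_j]=E_{\mathsf c,\mathsf c}\iint_{D_{k_i}\times D_{k_j}}\big\{L_i(x)L_j(x')-L_{ij}(x,x')\big\}\,\nu(dx)\nu(dx').
$$

When $k_i,k_j\ge1$, we have $p_i,p_j\le1/8$. The conditional correlation of $X_i$ and $X_j$ is

$$
\rho_{ij}=-\frac{\Pi_{ij}}{\sqrt{(1-p_i)(1-p_j)}},
$$

and $|\rho_{ij}|\le1/7$. Mehler's expansion of the bivariate normal density converges uniformly on bounded sets, so

$$
\sum_{i\ne j}E[\Xi_i\Xi_j]=-\frac1{\kappa_0^{2}}\,E\sum_{l\ge1}\frac1{l!}\sum_{i\ne j}\rho_{ij}^{\,l}\,b_{il}b_{jl}.\tag{8}
$$

The inner sum runs over indices in $\mathcal C$ of positive level.

Let $\circ$ denote the entrywise product. Since $0\preceq\Pi\preceq I$, Schur's product theorem gives

$$
0\preceq\Pi^{\circ l}\preceq I\circ\Pi^{\circ(l-1)}=\operatorname{diag}(p_j^{\,l-1}).
$$

Set $v_j=b_{jl}(1-p_j)^{-l/2}$ on the indices in (8), and $v_j=0$ elsewhere. Up to sign, the inner sum in (8) is $v'\Pi^{\circ l}v-\sum_jp_j^lv_j^2$. Both terms lie between $0$ and

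$$
\sum_jp_j^{\,l-1}v_j^2\le2\sum_j\lambda_j^{\,l-1}b_{jl}^2 .
$$

Insert this bound in (8), use $P(j\in\mathcal C)=\kappa_0$, and add (7). This proves (6). □

### 3.4. Bounds for a Single Coordinate

For $1\le k\le K$, let $\tau_{jk}$ be the last $t\in\{0,\dots,m\}$ with $\gamma_j(t)\le2^{-k-2}$. Since $\gamma_j(t+1)$ is known at time $t$, this is a stopping time given the labels. Moreover, $\tau_{jk}=m$ if and only if $k_j\ge k$. For $j\in\mathcal C$ put

$$
w_{jk}=2^{k/2}|\mu_j(\tau_{jk})|.
$$

**Lemma 3.** *There is an absolute constant $C$ such that, for $j\in\mathcal C$ and $1\le k\le K$:*

*(i) $L_j(x;\tau_{jk})\le Ce^{Cw_{jk}}$ for $x\in D_k$;*

*(ii) $Q_j\le C\,2^{-k}e^{Cw_{jk}}\,\Gamma$ on $\{k_j=k\}$.*

**Proof.** Write $u=2^k$ and $w=w_{jk}$, and let $p,\mu$ be the values at time $\tau_{jk}$. Then $p\le1/(4u)$. For $x\in D_k$ we have $|x\mu|\le w$, so (i) follows from (5).

For (ii), the generating function of the Hermite polynomials gives, for complex $s$,

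$$
\Psi(s):=\sum_{l\ge0}\frac{b_{jl}s^l}{l!}=\int_{D_k}g_s(x)\,\nu(dx),\qquad
g_s(x)=L_j(x)\exp\Big\{\frac{s(x-\mu)}{\sqrt{1-p}}-\frac{s^2}2\Big\}.
$$

Let $\zeta$ have density $\pi^{-1}e^{-|\zeta|^2}$ on $\mathbb C$. Its powers are orthogonal, and $E|\zeta|^{2l}=l!$. Since $\lambda_j\le1/(2u)$,

$$
Q_j\le4u\sum_{l\ge0}\frac{(2u)^{-l}b_{jl}^2}{l!}=4u\,E_\zeta\big|\Psi(\zeta/\sqrt{2u})\big|^2.\tag{9}
$$

Take $s=\zeta/\sqrt{2u}$, so that $|s|^2\le|\zeta|^2/4$. We use (5) and the inequality

$$
\frac{|s\mu|}{\sqrt{1-p}}-\frac{\mu^2}{2(1-p)}\le\frac{|s|^2}2 .
$$

They show that, on the complex disc $|x|\le2\sqrt u$,

$$
|g_s(x)|\le N:=C\exp\{Cw+C|\zeta|+|\zeta|^2/4\}.
$$

By Cauchy's estimates, $|g_s^{(i)}|\le CNu^{-i/2}$ on $D_k$ for $0\le i\le3$. Expand $g_s$ to second order at zero. Using $\nu(D_k)=-\nu(A_u)$ and (3), we get

$$
|\Psi(s)|\le CN\Big\{\frac{|\Delta_1(u)|}{\sqrt u}+\frac{|\Delta_2(u)|}{u}+\frac Vu\Big\}\le\frac{CN\sqrt\Gamma}{u}.
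$$

Finally $E_\zeta N^2\le Ce^{Cw}$, so (9) proves (ii). □

An adaptive scheme can concentrate on coordinates whose $\mu_j$ happens to be large. The next lemma shows that this gains only a constant factor. Its last step is the exchangeability argument for leverages of [16].

**Lemma 4.** *For every $a>0$,*

$$
\sum_{j=1}^n\sum_{k=1}^K2^{-k}\,E^{j,\mathsf c}\big[e^{aw_{jk}};\,k_j\le k\big]\le\frac{C_a\,m}{\kappa}.
$$

**Proof.** Fix $j$ and work under $P^{j,\mathsf c}$. Set $\tau_{j,K+1}=0$ and

$$
z_l=2^{l/2}\,|\mu_j(\tau_{jl})-\mu_j(\tau_{j,l+1})|,\qquad1\le l\le K.
$$

The event $\{k_j\le l\}=\{\tau_{j,l+1}<m\}$ is known at time $\tau_{j,l+1}$, and $z_l=0$ outside it. Up to time $\tau_{jl}$, the conditional variances of the increments of $\mu_j$ sum to at most $2^{-l-2}$. The exponential martingale therefore gives, for every $\theta>0$,

$$
E^{j,\mathsf c}[e^{\theta z_l};\,k_j\le l]\le2e^{\theta^2/8}\,P^{j,\mathsf c}(k_j\le l).\tag{10}
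$$

Next,

$$
w_{jk}\le\sum_{l\ge k}2^{-(l-k)/2}z_l\le7\max_{l\ge k}2^{-(l-k)/4}z_l .
$$

Since $e^{aw}\le e^a+w^8e^{aw}$ for $w\ge0$, it follows that

$$
e^{aw_{jk}}\le e^a+7^8\sum_{l\ge k}4^{k-l}z_l^8e^{7az_l}.
$$

By (10), the sum over $k$ in the lemma is at most

$$
C_a\sum_{k}2^{-k}\sum_{l\ge k}4^{k-l}P^{j,\mathsf c}(k_j\le l)
\le2C_a\sum_l2^{-l}P^{j,\mathsf c}(k_j\le l)\le4C_a\,E^{j,\mathsf c}2^{-k_j}.
$$

The definition of the level gives $2^{-k_j}\le2m/n+8\gamma_j$.

Finally, the joint law of $Y$ and the other labels is the same for $\omega_j=\mathsf c$ as for $\omega_j=\mathsf r$. Hence

$$
\sum_jE^{j,\mathsf c}\gamma_j=\sum_jE^{j,\mathsf r}\gamma_j=\frac1{\kappa_0}E\sum_{j\in\mathcal R}\gamma_j\le\frac m{\kappa_0},
$$

because the last sum is the rank of a matrix with $m$ rows. □

**Proof of Proposition 1.** By Lemmas 3(ii) and 4, the second term of (6) is at most $C\kappa^{-2}m\Gamma$.

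In the first term, the region $x\notin D_K$ contributes at most $2n2^{-K}\Gamma\le4m\Gamma$. Suppose instead that $x\in D_k\setminus D_{k-1}$ with $1\le k\le K$. Then $\{x\notin D_{k_j}\}=\{\tau_{jk}<m\}$. Apply Lemma 1 on each event $\{\tau_{jk}=t\}$ with $t<m$, and then Lemma 3(i):

$$
P^{j,x}(x\notin D_{k_j})=E^{j,\mathsf c}\big[L_j(x;\tau_{jk});\,k_j<k\big]\le C\,E^{j,\mathsf c}\big[e^{Cw_{jk}};\,k_j\le k\big].
$$

Also $\int_{D_k\setminus D_{k-1}}h^2\,dF\le2^{1-k}\Gamma$. Summing over $j$ and $k$ with Lemma 4 gives $C\kappa^{-1}m\Gamma$. □

Proposition 1 has a global form. Let $F,G\ge\kappa\Phi$, and put $F_s=(1-s)F+sG$. Each $F_s$ satisfies (A1). Its score is $h_s=d\nu/dF_s$, where $\nu=G-F$ does not depend on $s$. Moreover,

$$
\int_{A_u}h_s^2\,dF_s\le\frac{2T(u)}{\min\{s,1-s\}}.
$$

The density of $P_{F_s}$ with respect to $P_{F_{1/2}}$ is a polynomial in $s$, so (2) applies. Since $\min\{s,1-s\}^{-1/2}$ is integrable, we obtain

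$$
\mathcal H_{m,n}^2(F,G)\le C\kappa^{-2}m\,\{\Lambda(F,G)+V^2\},\tag{11}
$$

with an absolute constant and no moment assumption.

## 4. Implementation and Attainment of the Bound

### 4.1. Algorithms

Let $\mathcal D$ be the set of powers of two in $[1,J]$, and let $u_0$ be the smallest power of two exceeding $900M$. Attach independent random signs to the observations. A *signed sum* is a sum of observations multiplied by their signs.

**Algorithm 1: Block sums, for $d\in\mathcal D$.** Take $\lfloor m/2\rfloor$ disjoint blocks of length $d$. Record the sum and the signed sum of each.

**Algorithm 2: Screening, for $u\in\mathcal D$ with $u\ge u_0$.** Use disjoint blocks of length $d=u/u_0$. Call a dyadic sub-block *large* if its signed sum has absolute value at least $\sqrt u/3$. Search one block as follows.

1. Measure its signed sum, and stop if the block is not large.
2. Measure the signed sum of the left half of the current sub-block. That of the right half follows by subtraction.
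3. Move to a large half, choosing the left if both are large. Stop if neither is.
4. Repeat steps 2 and 3. Whenever the current sub-block is a single observation, output its value and stop.

A search uses at most $1+\log_2J\le m/2$ measurements. Under $F$, Khintchine's inequality and (A2) bound the $q$th absolute moment of a signed sum of length $2^i$ by $C2^{iq/2}$. Counting large sub-blocks, we find that the expected cost of a search is at most

$$
1+C\sum_{2^i\le d}\frac d{2^i}\Big(\frac{2^i}u\Big)^{q/2}\le C_1,
$$

where $C_1\ge1$ depends only on $(q,M)$.

Algorithm 2 searches up to $b=\lfloor m/(4C_1)\rfloor+1$ blocks in succession. It starts a new block only if at most $m/2$ measurements have been used, so it never exceeds $m$ measurements. By Markov's inequality, under $F$ it searches all $b$ blocks with probability at least $1/2$.

There are at most $2|\mathcal D|$ such schemes, and they depend only on $(m,n,q,M)$. Each needs access to at most $n/m$ observations at a time.

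### 4.2. Attainment

**Proposition 2.** *Assume that $F$ satisfies (A2) and that (A3) holds. For every law $G$, one of these schemes satisfies $H^2(P_F,P_G)\ge c\min\{1,m\Lambda(F,G)\}$, where $c>0$ depends only on $(q,M)$.*

**Proof.** Let $\eta$ be the largest value of $H^2(P_F,P_G)$ among the schemes. We may assume that $\eta$ is below a small constant, and we must show that $\Lambda\le C\eta/m$.

*Step 1: Reduction to one block.* Let $\beta$ be the largest squared Hellinger distance for one block of Algorithm 1, over $d\in\mathcal D$. By (1) and (A3),

$$
\beta\le6\eta/m,\qquad\beta\log_2J\le3\eta.\tag{12}
$$

Let $\beta_u$ be the squared Hellinger distance for the record of one search in Algorithm 2. Let $P_i,P_i'$ be the laws, under $F$ and $G$, of the record of the first $i$ searches, or of all searches if there are fewer. Let $E_i$ be the event that search $i+1$ is started. Different blocks are independent, so search $i+1$ lowers the affinity by

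$$
\frac{\beta_u}2\int_{E_i}\sqrt{dP_i\,dP_i'}\ \ge\ \frac{\beta_u}2\big\{P_i(E_i)-\mathrm{TV}(P_i,P_i')\big\}\ \ge\ \frac{\beta_u}2\Big(\frac12-\sqrt\eta\Big).
$$

Summing over $i<b$ gives $\beta_u\le C\eta/m$.

*Step 2: The tails.* For $u\le u_0$ we have $uT(u)\le u_0T(1)\le u_0\beta$. Now let $u\in\mathcal D$ with $u\ge u_0$, and let $x\in A_u$. Then $|x|\ge2\sqrt u/3$.

Let $\pi_F(x)$ be the probability that a search ends at position $j$ given $X_j=x$, averaged over the $d$ positions. On $A_u$, the output has law $d\cdot\pi_F(x)F(dx)$. Define $\pi_G$ in the same way.

Given $X_j$ and its sign, whether the search ends at $j$ depends only on the signed sums of the siblings along the path to $j$. These sums are independent and have lengths $1,2,\dots,d/2$. The search certainly ends at $j$ if their absolute values add up to less than $\sqrt u/3$.

Under $F$, the expectation of this total is at most $2.5\sqrt{Md}\le\sqrt u/12$. Thus $\pi_F\ge3/4$ on $A_u$. Subadditivity of $H^2$ gives $|\pi_F-\pi_G|\le\sqrt{\beta\log_2d}$. By (12), it follows that on $A_u$,

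$$
\pi_G\ge\tfrac12,\qquad(\sqrt{\pi_F}-\sqrt{\pi_G})^2\le\beta\log_2d .
$$

Let $f,g$ be densities of $F,G$ with respect to $F+G$, and write

$$
\sqrt{\pi_G}\,(\sqrt g-\sqrt f)=(\sqrt{\pi_Gg}-\sqrt{\pi_Ff})+(\sqrt{\pi_F}-\sqrt{\pi_G})\sqrt f .
$$

Square, integrate over $A_u$ and multiply by $d$. This gives

$$
\frac d2\,T(u)\le2\beta_u+2\beta\,F(A_u)\,d\log_2d .
$$

By (A2), $F(A_u)\le Cu^{-q/2}$, so the last term is at most $C\beta$. Since $T$ is nonincreasing, we conclude that $\Lambda_0\le C\eta/m$. By (4), $V^2\le C\eta/m$ as well.

*Step 3: The moments.* Fix $u\in[1,J]$, choose $d\in\mathcal D$ with $d\le u<2d$, and put $\theta_0=(2Mu)^{-1/2}$. For $|\theta|\le\theta_0$, the characteristic functions satisfy

$$
|\hat F(\theta)|^{2d}\ge(1-M\theta^2)^d\ge\tfrac12,\qquad|\hat F(\theta)^d-\hat G(\theta)^d|\le2\sqrt\beta .
$$

Hence $|(\hat G/\hat F)^d-1|\le3\sqrt\beta$ on this interval. Taking the continuous logarithm that vanishes at $\theta=0$, we get $|\hat G(\theta_0)-\hat F(\theta_0)|\le C\sqrt\beta/u$.

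On the other hand, Taylor's formula and (3) give

$$
\hat G(\theta_0)-\hat F(\theta_0)=\int(e^{i\theta_0x}-1)\,d\nu=i\theta_0\Delta_1(u)-\tfrac12\theta_0^2\Delta_2(u)+O(V/u).
$$

Separating real and imaginary parts yields

$$
u\Delta_1^2(u)+\Delta_2^2(u)\le C(\beta+V^2)\le C\eta/m .
$$

Together with Step 2, this proves the proposition. □

**Proof of Theorem 1.** The lower bound is Proposition 2. The upper bound is trivial if $m\Lambda\ge1$. Otherwise $\Lambda_0\le1$, so (4) gives $V^2\le C\Lambda$, and (11) applies. □

**Proof of Theorem 2.** Put $d\nu=h\,dF$ and $\Gamma_0=\sup_{1\le u\le J}u\int_{A_u}h^2\,dF$. By the Cauchy–Schwarz inequality,

$$
V^2\le(1+M)\Gamma_0,\qquad u\Big(\Delta_1(u)-\int xh\,dF\Big)^2\le M\Gamma_0 .
$$

Applying it on each dyadic shell and using (A2), we also get

$$
|\Delta_2(u)|\le2\sqrt{\Gamma_0}\sum_{k\ge0}\sqrt{2^kF(A_{2^k})}\le C\sqrt{\Gamma_0}.
$$

Therefore both $\Gamma$ and $\Gamma-V^2$ are of order $J(\int xh\,dF)^2+\Gamma_0$. Proposition 1 gives the upper bound.

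For the lower bound, first let $h$ be bounded. Apply Proposition 2 to $dG=(1+\theta h)\,dF$, divide by $\theta^2$ and let $\theta\to0$. There are finitely many schemes, and for each of them $H^2/\theta^2\to I_W(h)/4$. Also $\liminf\Lambda/\theta^2\ge(\Gamma-V^2)/4$. This proves the bound for bounded $h$. For fixed $m,n$, both sides are continuous on $L_0^2(F)$, so it holds for all $h$. □

**Proof of Corollary 1.** Write $h=h_1+h_2$, where $h_1$ is the projection of $h$ on the centered affine functions. Then $\|h_1\|_2^2=(\int xh\,dF)^2/\sigma^2$. Measuring $\sum_jX_j$ gives information at least $n\|h_1\|_2^2$.

Given $\epsilon>0$, choose a compactly supported $h_3$, orthogonal to $1$ and $x$, with $\|h_2-h_3\|_2\le\epsilon$. Such a function is obtained by truncating $h_2$ and correcting it by an affine function on $[-1,1]$. For $h_3$, the quantity $\Gamma$ is bounded uniformly in $J$. By Proposition 1 and the seminorm property,

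$$
\sqrt{\mathcal I_{m,n}(h)}\le\sqrt n\,(\|h_1\|_2+\epsilon)+C_\epsilon\sqrt m .
$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $\epsilon\to0$. □

### 4.3. Robustness and Model Misspecification

Running all the schemes of Section 4.1 on the same data costs at most $2|\mathcal D|m$ measurements. This combined scheme attains the lower bound of Theorem 1 for all pairs at once, so it can be used before a model is chosen.

We use the following consequence of Birgé's results on estimation by tests [18]. Let $\mathcal P$ be a finite set of laws. From $B$ i.i.d. observations with an arbitrary law $P$, one can select $\hat P\in\mathcal P$ such that

$$
EH^2(P,\hat P)\le C\Big\{\min_{P'\in\mathcal P}H^2(P,P')+\frac{\log(2|\mathcal P|)}B\Big\},
$$

where $C$ is an absolute constant.

**Corollary 2.** *Assume (A3), and let $\mathcal M$ be a finite set of laws satisfying (A1) and (A2). Apply the combined scheme independently to $B$ groups of $n$ observations from any law $G$ satisfying (A1). There is an estimator $\hat F\in\mathcal M$ such that*

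$$
E\min\{1,m\Lambda(\hat F,G)\}\le C\Big\{|\mathcal D|\min_{F\in\mathcal M}m\Lambda(F,G)+\frac{\log(2|\mathcal M|)}B\Big\},
$$

*where $C$ depends only on $(\kappa,q,M)$.*

**Proof.** For one group and $F\in\mathcal M$,

$$
c\min\{1,m\Lambda(F,G)\}\le H^2(P_F,P_G)\le C|\mathcal D|\,m\Lambda(F,G).
$$

The left inequality is Proposition 2. If $2|\mathcal D|m\le n$, the right one follows from Theorem 1, since $\Lambda$ is nondecreasing in $J$. Otherwise it follows from $H^2\le nT(1)$. Now apply the cited bound. □

The contamination here acts on the original observations, and $G$ need not have any moment.

## 5. Example

Suppose that $\sup_u u\int_{A_u}h^2\,dF<\infty$. Theorem 2 then shows that storing $m-1$ observations and the total is optimal up to a constant. This covers location and scale in the normal, logistic and Laplace families, and in Student families with more than two degrees of freedom. Without this condition, adaptation can change the rate by almost a full power of $n$.

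Fix $\varepsilon\in(0,1/2)$ and put $\alpha=2/(1-\varepsilon)\in(2,4)$. Let $U$ be symmetric, with $P(U=0)=1/2$ and $P(|U|=2^k)$ proportional to $2^{-\alpha k}$ for $k\ge0$. Let $Z$ be an independent standard normal variable. Consider the scale family

$$
X=\sigma(U+Z),\qquad1\le\sigma\le3/2 .
$$

Its densities are positive and smooth, and its variance and Fisher information are finite.

**Theorem 3.** *For this family and all large $n$, the following hold.*

*(i) For every $\eta>0$, some scheme with $\lceil n^\varepsilon\rceil$ measurements admits an estimator with*

$$
\sup_\sigma P_\sigma\big(|\hat\sigma-\sigma|>C_\eta\, n^{-(1-\varepsilon)/2}\big)\le\eta .
$$

*(ii) For every scheme with $\lceil n^\varepsilon\rceil$ measurements, every estimator has error at least $cn^{-(1-\varepsilon)/2}$ with probability at least $3/8$, for some $\sigma$.*

*(iii) For every non-adaptive scheme with $m$ measurements, the conclusion of (ii) holds with error $cm^{-1/2}$.*

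*The constants may depend on $\varepsilon$. In particular, the rate in (i) requires order $n^{1-\varepsilon}$ non-adaptive measurements.*

**Proof.** Conditions (A1) and (A2) hold uniformly in $\sigma$, with $\kappa=1/3$ and any $q\in(2,\alpha)$.

(i) Take $m=\lceil n^\varepsilon\rceil$. Run Algorithm 2 with a power of two $u\in(\delta n^{2/\alpha}/2,\ \delta n^{2/\alpha}]$, where $\delta\le1/2$ is a constant. The cost of a search has variance $O(\log n)$. By Chebyshev's inequality, all $b\asymp m$ blocks are searched with probability tending to one.

By Step 2 of Proposition 2, each search outputs a point of $A_u$ with probability at least $cu^{1-\alpha/2}$. We have $bu^{1-\alpha/2}\ge c\delta^{1-\alpha/2}$. So, for small $\delta$ and large $n$, some $x\in A_u$ is found with probability at least $1-\eta/2$.

The probability that any observation in $A_u$ has $|Z|>L$ is at most

$$
C\delta^{-\alpha/2}P(|Z|>L)+o(1).
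$$

This is below $\eta/2$ for a large constant $L$. Outside the two exceptional events, $|x|/|U|=\sigma+O(L/\sqrt u)$, and $|U|$ is a power of two.

Let $\hat\sigma=|x|/2^k$, where $k$ is the unique integer that puts this ratio in $[0.9,1.8)$. Then $2^k=|U|$ for large $n$, and the error is $O(n^{-1/\alpha})$.

(ii) The score is $h(X)=\sigma^{-1}E[Z(U+Z)-1\mid X]$. By symmetry, $\int xh\,dF=0$. By Jensen's inequality, $\int_{A_u}h^2\,dF\le Cu^{1-\alpha/2}$. Theorem 2 therefore bounds the information by

$$
Cm(n/m)^{2-\alpha/2}\le Cn^{1-\varepsilon}.
$$

Suppose that the information is at most $I\ge1$ for all $\sigma$. By (2), two parameter values at distance $1/(2\sqrt I)$ give laws at total variation distance at most $1/4$. At one of them, any estimator errs by at least $1/(4\sqrt I)$ with probability at least $3/8$.

(iii) Reveal $\mathbf U=(U_1,\dots,U_n)$, whose law does not involve $\sigma$. Let $\Pi$ be the projection onto the row space of the sensing matrix. It is independent of $\mathbf U$. Conditionally on $(\Pi,\mathbf U)$, the data are equivalent to a draw from $N(\sigma\Pi\mathbf U,\sigma^2\Pi)$. Their information is thus at most

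$$
\sigma^{-2}\big(E\|\Pi\mathbf U\|^2+2m\big)\le m\,(EU^2+2).
$$

Conclude as in (ii). □

## 6. Discussion and Extensions

Condition (A1) excludes laws with restricted support or very light tails. One example is the gamma family, which [1] proposes as a first case beyond location and scale. Such laws are covered at a logarithmic cost.

**Theorem 4.** *Assume that $F$ and $G$ both dominate $\kappa$ times Lebesgue measure on $[-1,1]$, and that $F$ satisfies (A2). For every $\eta\in(0,1)$,*

$$
\mathcal H^2_{m,n}(F,G)\le C\,m\Lambda(F,G)\log^3(6n/\eta)+\eta ,
$$

*where $C$ depends only on $(\kappa,M)$. If (A3) holds, the lower bound of Theorem 1 is unchanged.*

**Proof.** The lower bound is Proposition 2. For the upper bound we may assume $\Lambda\le1$.

Put $\tau^{-2}=2\log(6n/\eta)$. Let $\Phi_\tau=N(0,\tau^2)$, and let $\bar\Phi_\tau$ be this law conditioned on $[-1,1]$. The density of $\bar\Phi_\tau$ is at most $1/\tau$. With $\kappa_1=\kappa\tau/2$, set

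$$
F'=F+\kappa_1(\Phi_\tau-\bar\Phi_\tau),\qquad G'=G+\kappa_1(\Phi_\tau-\bar\Phi_\tau).
$$

Then $F'\ge F/2+\kappa_1\Phi_\tau$, and

$$
H^2(F^{\otimes n},F'^{\otimes n})\le4\kappa_1ne^{-1/(2\tau^2)}\le\eta/6 .
$$

The same statements hold for $G'$. Moreover, $G'-F'=\nu$. Since $(\sqrt f-\sqrt g)^2\asymp(f-g)^2/(f+g)$, the tail integrals for $(F',G')$ are at most $CT(u)$.

Divide the observations by $\tau$, so that (A1) holds with constant $\kappa_1$. In the new units, the set $A_{u'}$ is the old set $A_u$ with $u=1+\tau^2(u'-1)$. For $1\le u'\le J$ we have $1\le u\le J$ and $u'\le u/\tau^2$. Hence the new value of $\Lambda+V^2$ is at most $C\tau^{-4}$ times the old one.

By (11) and (4), $\mathcal H^2_{m,n}(F',G')\le C\tau^{-6}m\Lambda(F,G)$. The triangle inequality completes the proof. □

A simple bound on $\Lambda$ is often enough. Suppose that both laws have second moment at most $M$, with means $\mu_F$ and $\mu_G$. The Cauchy–Schwarz inequality gives

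$$
m\Lambda(F,G)\le C\Big\{n(\mu_F-\mu_G)^2+m\int(1+x^2)(\sqrt{dF}-\sqrt{dG})^2\Big\}.
$$

For gamma laws with a common mean and shapes in a compact interval, the integral is at most a constant times the squared difference of the shapes. Apply Theorem 4 after a change of units. It shows that no scheme estimates the shape uniformly with error of smaller order than $m^{-1/2}(\log n)^{-3/2}$.

Several questions remain open. We have not found sharp constants, except in Corollary 1. We do not know whether the logarithm in Theorem 4 can be removed. The bound (11) holds for laws with infinite variance and for very small $m$, but we do not claim that it is attained there.

## 7. Concluding Remarks

Under (A1)–(A3), what linear compression can preserve is described by two truncated moments and the tails. This confirms the two-moment heuristic of [1] for the center of the distribution: beyond the mean, no scheme does better there than a subsample of comparable size.

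The heuristic is incomplete in the tails. Block sums blur large observations, whereas an adaptive scheme can locate them and read them exactly. Theorem 3 shows that the resulting gain can be nearly a full power of $n$, and Theorem 1 shows that no other linear scheme gains more than a further constant factor.
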